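# A Critical Bias for Gain Saturation in Large Logistic Ensembles with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Printz and Servan-Schreiber showed that raising the gain of many parallel units can improve signal detection. They sought this *ensemble effect* among logistic units of bias $-1$ with Gaussian inputs, found no measurable improvement, and asked whether it is ever substantial in a plausible model. We answer for logistic units of arbitrary bias $B$ in independent additive Gaussian noise, in the limit of many units at fixed payoffs and priors. There a gain change acts by multiplying the effective number of units.

We give three theorems about this multiplier. The first says that a $c$-fold gain increase yields at most $e^{|B|(1-1/c)}$, which is best possible up to a factor polynomial in $|B|$. The second says that infinite gain can beat a finite gain if and only if $|B|>1$. The third identifies the supremum of the multiplier at infinite gain exactly, for $|B|\le1$ and for all sufficiently large $|B|$. It is asymptotic to $4e^{|B|-2}/B^2$. In an example with bias $-6$, doubling the gain cuts misses from 20% to below 11% at a false alarm rate of 1%.

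**Keywords:** neural networks, signal detection, gain, bias, ensemble effect, relative efficiency

## 1 Introduction

In the theory of Printz and Servan-Schreiber [8], a catecholamine raises the gain of a neuron's activation function. This cannot help a lone unit to detect a signal. It can help a parallel network, and their Ensemble Performance Theorem gives sufficient conditions, obtained by comparing the current gain with infinite gain. That theorem does not say how large the improvement is. Section 8.2 of [8] leaves open whether it can be substantial in a biologically plausible case.

We take up this problem in the setting that [8] proposes as plausible: biased logistic units and additive Gaussian noise. Our three theorems concern large networks with fixed payoffs and priors, whose performance depends on the gain through a single number, the *efficiency*.

The Ensemble Ceiling Theorem bounds the rise in efficiency under any gain increase. Without a bias there is no rise. With one, the largest rise is exponential in the bias.

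The Critical Bias Theorem is our main result. If the bias is at most 1 in magnitude, infinite gain is strictly less efficient than every finite gain, at every input level. For any larger bias this fails. The value $-1$ used in [8] lies exactly on the boundary.

The Ensemble Magnitude Theorem gives a formula for the greatest benefit of infinite gain, which we prove exact for small and for sufficiently large biases.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the theorems and works an example. The proofs occupy Sections 5, 6 and 7. Section 8 discusses the limitations of the analysis, and Section 9 concludes.

## 2 Motivation and Earlier Work

The observation to be explained in [8] is that stimulants reduce human miss rates on a vigilance task from 15–20% to 6–12%, while false alarms stay at 0.5–1%. The report exhibits an ensemble effect for specially chosen two-point inputs. For Gaussian inputs, bias $-1$ and up to 16 units, it finds only changes of about 0.01%, within numerical error. The report and its companion [10] therefore attribute the human data to the *chain effect*, which requires gain-independent noise downstream of the units. We know of no later bound on the size of the ensemble effect for biased logistics.

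The efficiency used below is the classical efficacy of a nonlinear detector [5], and its value $2/\pi$ for a centered step is standard. Stein, Mezghani and Nossek [11] use the same quotient as a lower bound on Fisher information and evaluate it for an off-center step. Stein and Nossek [12] compare smooth and hard limiters numerically. The idea of seeking the extreme value of a relative efficiency goes back to Hodges and Lehmann [2]. Work on stochastic resonance in summing networks, such as [1], varies the noise instead of the gain.

Our proofs borrow a Gaussian variance identity [3], total positivity of the Gaussian kernel [4], a single-crossing argument for moments [6], and Sampford's inequalities [9]. We also use the shift identity for logistic-normal integrals, as found in Pirjol [7].

## 3 Network Model and Signal Detection

### 3.1 The Network and Its Task

Let $f(u)=1/(1+e^{-u})$. A unit of gain $G>0$ and bias $B$ computes $f_G(x)=f(Gx+B)$. We write $f_\infty$ for the unit step at 0, and call the passage to $G=\infty$ *saturation*.

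Unit $i$ receives $x+W_i$, where $W_1,\dots,W_N$ are independent standard Gaussians. Any other noise variance can be absorbed by rescaling $x$ and $G$. The level $x$ equals $x_S$ when the signal is present and $x_A\le x_S$ when it is absent. The network output, $Z_{GS}$ or $Z_{GA}$ respectively, is the average of the $N$ activations. As in [8], the optimal performance is

$$E_G^\star=\sup_\theta\{\lambda+\alpha\Pr(Z_{GS}\ge\theta)-\beta\Pr(Z_{GA}\ge\theta)\},$$

where $\lambda$ and $\alpha,\beta>0$ are determined by the payoffs and priors.

We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, $Q=1-\Phi$, and $\varphi_v$ for the centered Gaussian density of variance $v$.

### 3.2 Efficiency

Let $\mu_G(x)$ and $\sigma_G^2(x)$ be the mean and variance of $f_G(x+W)$, with $W$ standard Gaussian. The *efficiency* is

$$\eta_G(x)=\frac{\mu_G'(x)^2}{\sigma_G^2(x)},\qquad\text{so that}\qquad \eta_\infty(x)=\frac{\varphi(x)^2}{\Phi(x)Q(x)}.$$

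Since $\mu_G'(x)=\mathbb E[Wf_G(x+W)]$, this is the squared correlation between a unit's input and output. In particular $\eta_G\le1$, and $\eta_G\to\eta_\infty$ as $G\to\infty$.

Put $\Pi(d)=\sup_z\{\alpha Q(z-d)-\beta Q(z)\}$. This function is continuous and increases to $\alpha$ as $d\to\infty$. The following standard fact explains why efficiency is the right measure.

**Lemma 1.** *Fix $\alpha,\beta>0$, a bias, a gain $G\in(0,\infty]$ and a compact interval $K$. As $N\to\infty$, uniformly over $x_A\le x_S$ in $K$,*

$$E_G^\star=\lambda+\Pi(d)+o(1),\qquad d=(x_S-x_A)\sqrt{N\eta_G(x_A)}.$$

**Proof:** Write the threshold as $\mu_G(x_A)+z\sigma_G(x_A)/\sqrt N$, and let $d_N=\sqrt N(\mu_G(x_S)-\mu_G(x_A))/\sigma_G(x_A)$. By the Berry–Esseen theorem, the false alarm and hit rates are uniformly within $o(1)$ of

$$Q(z)\quad\text{and}\quad Q\big((z-d_N)\sigma_G(x_A)/\sigma_G(x_S)\big).$$

It suffices to consider sequences along which $x_A$ converges and $\sqrt N(x_S-x_A)$ has a limit in $[0,\infty]$. If that limit is finite, then $d_N-d\to0$ and the ratio of standard deviations tends to 1. If it is infinite, then $d,d_N\to\infty$, and the choice $z=d_N/2$ gives $E_G^\star\to\lambda+\alpha$. ∎

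Thus $N\eta_G$ is the effective number of units. The proof also shows that, for bounded $d$, the limiting miss rate at false alarm rate $Q(z)$ is $Q(d-z)$.

## 4 What the Theorems Mean

One function appears throughout. For $b\ge0$ define

$$R(b)=\sup_{0<s<1}e^{bs-\kappa(s)},\qquad \kappa(s)=\log\frac{\pi s}{(1-s)\sin\pi s}.$$

Since $\kappa(s)>s$ and $\kappa(s)=s+O(s^2)$, we have $R(b)=1$ for $b\le1$ and $R(b)>1$ for $b>1$. Substituting $s=1-z/b$ gives

$$e^{bs-\kappa(s)}=\frac{e^b}{b^2}\cdot z^2e^{-z}\cdot\frac{\sin\pi s}{\pi s(1-s)}.$$

The last factor is bounded and tends to 1 as $s\to1$. Hence $R(b)\sim4e^{b-2}/b^2$ as $b\to\infty$.

### 4.1 The Ensemble Ceiling Theorem

> **Theorem 1 (Ensemble Ceiling).** *Consider logistic units of bias $B$ in Gaussian noise. Let $1<c\le\infty$ and $b'=|B|(1-1/c)$. Then*
> $$R(b')\le\sup_{x\in\mathbb R,\ 0<G<\infty}\frac{\eta_{cG}(x)}{\eta_G(x)}\le e^{b'}.$$

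A gain increase steepens the activation function and also moves its midpoint $-B/G$. The proof shows that steepening about the midpoint never raises the efficiency. Any benefit comes from the movement.

That benefit can be nearly total. With equal priors and one point per correct answer, the limiting fraction correct is $\Phi(d/2)$. Since $R$ is unbounded, a 1% gain increase can carry this fraction from arbitrarily near $1/2$ to arbitrarily near 1, given a large enough bias and network and a suitable task.

### 4.2 The Critical Bias Theorem

> **Theorem 2 (Critical Bias).** *Consider logistic units of bias $B$ in Gaussian noise. If $|B|\le1$, then $\eta_\infty(x)<\eta_G(x)$ for every $x$ and every finite $G$. If $|B|>1$, there are $x$ and $G$ with $\eta_\infty(x)>\eta_G(x)$.*

For $|B|\le1$, Lemma 1 turns this into a limit on the comparison that underlies the Ensemble Performance Theorem:

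$$\limsup_{N\to\infty}\ \sup_{x_A\le x_S\text{ in }K}\big(E_\infty^\star-E_G^\star\big)\le0 .$$

Here is an informal reason for the constant 1. Measure the input on the scale $u=Gx+B$, and suppose that the units are rarely active. The function $f$ is the distribution function of a logistic variable, whose mean is 0. Its square is the distribution function of the larger of two independent such variables, whose mean is 1. So the first moment of the activation behaves like that of a step at 0, and the second like that of a step at 1. Efficiency varies as the first moment squared over the second, so it behaves like that of a step at $2\cdot0-1=-1$. Saturation places an actual step at $u=B$, and the two break even at $B=-1$.

### 4.3 The Ensemble Magnitude Theorem

> **Theorem 3 (Ensemble Magnitude).** *For logistic units of bias $B$ in Gaussian noise, let $R^\star(B)=\sup_{x,G}\eta_\infty(x)/\eta_G(x)$. There is an absolute constant $b_0$ such that*
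> $$R^\star(B)=R(|B|)\qquad\text{if }|B|\le1\text{ or }|B|\ge b_0 .$$
> *For every $|B|\ge1$ we have $R(|B|)\le R^\star(B)\le e^{|B|-1}$.*

The value $R(|B|)$ is approached when the activation function operates far out in the tail of the noise.

### 4.4 A Numerical Example

A substantial effect does not need such extreme inputs. Take $B=-6$ and $G=\sqrt6$, and let $x_A<0<x_S$ approach 0 at rate $N^{-1/2}$. At the end of Section 5 we verify that

$$\eta_G(0)<0.374,\qquad\eta_{2G}(0)>0.478,\qquad\eta_\infty(0)=2/\pi .$$

Choose the signal strength so that $d\approx3.168$ at gain $G$, and at each gain set the threshold for 1% false alarms. The limiting miss rates are as follows.

| Gain | $d$ | Misses |
|---|---|---|
| $G$ | $3.168$ | 20% |
| $2G$ | above $3.58$ | below 11% |
| $\infty$ | above $4.13$ | below 4% |

This improvement is of the size seen in human subjects, and the network has no output noise. The model differs from the one searched in [8] only in its bias and its number of units.

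## 5 Ensemble Ceiling Theorem: Proof

We first express the efficiency as an integral, and use this to compare activation functions. The comparison gives the upper bound. A limit computation then gives the lower bound.

Let $U$ be Gaussian with mean $m$ and variance $v$, and define

$$J(m,v)=\mathbb Ef'(U),\qquad\eta(m,v)=\frac{vJ(m,v)^2}{\operatorname{Var}f(U)}.$$

Both are even in $m$, and $\eta_G(x)=\eta(Gx+B,G^2)$.

Call a function $k$ a *profile* if it is smooth, positive, even, integrable and nonincreasing on $[0,\infty)$. If $g'=k$, its efficiency is $\eta[k]=v(\mathbb Ek(U))^2/\operatorname{Var}g(U)$. Write $k_\tau=k*\varphi_\tau$, and let $X_\tau$ be Gaussian with mean $m$ and variance $v-\tau$.

**Lemma 2.** *We have $\mathbb Ek_\tau(X_\tau)=\mathbb Ek(U)$ and $\operatorname{Var}g(U)=\int_0^v\mathbb E[k_\tau(X_\tau)^2]\,d\tau$. Hence*

$$\frac1{\eta[k]}=\frac1v\int_0^v\frac{\mathbb E[k_\tau(X_\tau)^2]}{(\mathbb Ek_\tau(X_\tau))^2}\,d\tau. \tag{1}$$

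**Proof:** The first identity holds because variances add under convolution. By the heat equation, $\mathbb E[(g*\varphi_\tau)(X_\tau)^2]$ has derivative $-\mathbb E[k_\tau(X_\tau)^2]$ in $\tau$. Its values at $0$ and $v$ are $\mathbb E[g(U)^2]$ and $(\mathbb Eg(U))^2$. ∎

We will use Chebyshev's association inequality: two functions of a real random variable that are monotone in the same sense have nonnegative covariance.

**Lemma 3.** *Let $w>0$ and $\psi$ be even, with $w$ and $w\psi$ bounded and $\psi$ monotone on $[0,\infty)$. If $X$ is Gaussian with mean $m$ and fixed variance $a$, then $\mathbb E[w(X)\psi(X)]/\mathbb Ew(X)$ is monotone in $|m|$, in the same sense as $\psi$.*

**Proof:** The density of $|X|$ is proportional to $e^{-y^2/2a}\cosh(my/a)$. For $m'>m\ge0$, the ratio $\cosh(m'y/a)/\cosh(my/a)$ increases with $y$. Apply Chebyshev's inequality to this ratio and $\psi$, under the law of $|X|$ weighted by $w$. ∎

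**Lemma 4 (Comparison).** *If $k$ and $l$ are profiles and $k/l$ is nondecreasing on $[0,\infty)$, then $\eta[k]\ge\eta[l]$ for all $m$ and $v$.*

**Proof:** By Lemma 3 with $w=1$, both $k_\tau$ and $l_\tau$ are nonincreasing on $[0,\infty)$. By the same lemma with $w=l$, their ratio $k_\tau/l_\tau$ is nondecreasing there.

Rescale them to functions $p$ and $q$ with $\mathbb Ep(X_\tau)=\mathbb Eq(X_\tau)=1$. There is a $y_0$ such that $q\ge p$ for $|u|<y_0$ and $q\le p$ for $|u|>y_0$. Therefore

$$(q-p)\big(q+p-q(y_0)-p(y_0)\big)\ge0$$

everywhere. Taking expectations gives $\mathbb E[q(X_\tau)^2]\ge\mathbb E[p(X_\tau)^2]$. Now use (1). ∎

**Lemma 5.** *Let $v>0$, $M\ge0$ and $r=v/(v+2)$.*

*(a) For $c\ge1$, $\eta(cM,c^2v)\le\eta(M,v)$. Also $\eta_\infty(M/\sqrt v)\le\eta(M,v)$.*

*(b) $-\min\{1,M/(v+2)\}\le\partial_M\log J(M,v)\le\partial_M\log\eta(M,v)\le0$.*

*(c) We have*

$$\frac1{\eta(M,v)}\le\int_0^1\exp\Big(\frac{M^2ry}{v+2+vy}\Big)\frac{dy}{\sqrt{1-r^2y^2}},\qquad \frac1{\eta_\infty(t)}=\int_0^1\exp\Big(\frac{t^2y}{1+y}\Big)\frac{dy}{\sqrt{1-y^2}}.$$

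**Proof:** Take $k=f'$, so that $(\log k)'=-\tanh(u/2)$. Then both $k(u)/k(cu)$ and $k(u)/\varphi_2(u)$ are nondecreasing on $[0,\infty)$.

(a) Apply Lemma 4 with $l(u)=k(cu)$, and then let $c\to\infty$.

(b) Since $|f''|\le f'$, we have $\partial_M\log J\ge-1$. By Lemma 3, $J(M,v)/\varphi_{v+2}(M)$ is nondecreasing, so $\partial_M\log J\ge-M/(v+2)$. Next,

$$\frac{vJ}{\eta}=\int_0^v\frac{\mathbb E[k_\tau(X_\tau)^2]}{\mathbb Ek_\tau(X_\tau)}\,d\tau$$

is nonincreasing in $M$, by Lemma 3 with $w=\psi=k_\tau$. This is the middle inequality.

For the last, put $\ell=k_\tau'/k_\tau$. The logarithmic derivative in $M$ of the integrand of (1) is

$$2\left(\frac{\mathbb E[k_\tau^2\ell]}{\mathbb E[k_\tau^2]}-\frac{\mathbb E[k_\tau\ell]}{\mathbb E[k_\tau]}\right),$$

with all functions evaluated at $X_\tau$. As $k_\tau$ is even, we may replace $\ell$ by its conditional mean given $|X_\tau|=y$, which is $\ell(y)\tanh(My/(v-\tau))$. Convolution preserves log-concavity, so $\ell$ is nonpositive and nonincreasing on $[0,\infty)$. Thus the conditional mean is nonincreasing in $y$, as is $k_\tau$. By Chebyshev's inequality under the law weighted by $k_\tau$, the displayed quantity is nonnegative.

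(c) For $a>0$, $T=v+a$ and $z=(v-\tau)/T$, a Gaussian integration gives

$$\frac{\mathbb E[\varphi_{\tau+a}(X_\tau)^2]}{\varphi_T(M)^2}=\frac1{\sqrt{1-z^2}}\exp\Big(\frac{M^2z}{T(1+z)}\Big).$$

The inequality follows from Lemma 4 with $l=\varphi_2$, on substituting $z=ry$ in (1). The proof of Lemma 2 also applies when $g$ is the step, with $k_\tau=\varphi_\tau$. The same computation with $a=0$ then gives the identity. ∎

For the lower bound, put $\Lambda(s)=\log\big(\Gamma(2-s)\Gamma(1+s)\big)$. The substitution $y=f(u)$ yields the beta integrals

$$\int e^{-su}f'(u)\,du=\frac{e^{\Lambda(s)}}{1-s}\quad(0<s<1),\qquad\int e^{-su}f(u)^2\,du=\frac{e^{\Lambda(s)}}s\quad(0<s<2). \tag{2}$$

By the reflection formula, $\kappa(s)=\Lambda(s)-2\log(1-s)$.

**Lemma 6 (Tail Limit).** *Let $B=-b\le0$ and $0<s<1$. Take $x=-t$ and $G=t/s$. Then $\eta_\infty(x)/\eta_G(x)\to e^{bs-\kappa(s)}$ as $t\to\infty$.*

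**Proof:** Let $\rho$ be the density of $U=G(x+W)-b$. Put $v=G^2$ and $\rho_0=\rho(-b)=\varphi(t)/\sqrt v$. Then

$$\rho(u)/\rho_0=\exp\big(-s(u+b)-(u+b)^2/2v\big),$$

which increases to $e^{-s(u+b)}$. By (2),

$$J\sim\rho_0\frac{e^{\Lambda(s)-bs}}{1-s},\qquad\mathbb E[f(U)^2]\sim\rho_0\frac{e^{\Lambda(s)-bs}}s.$$

Also $(\mathbb Ef(U))^2=O(\rho_0^2)$, which is negligible. Hence $\eta_G(x)\sim sv\rho_0e^{\kappa(s)-bs}$, while $\eta_\infty(x)\sim t\varphi(t)=sv\rho_0$. ∎

**Proof of Theorem 1:** By Lemma 5(a) and (b),

$$\eta_{cG}(x)\le\eta(Gx+B/c,G^2)\le e^{b'}\eta(Gx+B,G^2)=e^{b'}\eta_G(x).$$

Changing the signs of both $B$ and $x$ preserves efficiencies, so for the lower bound we may assume $B\le0$. Apply Lemma 6 at $s$ and, if $c$ is finite, at $s/c$. With $\kappa(0)=0$, the ratio $\eta_{cG}/\eta_G$ tends to $\exp(b's-\kappa(s)+\kappa(s/c))$. This is at least $e^{b's-\kappa(s)}$, and $s$ is arbitrary. ∎

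We can now check the example of Section 4.4. We use

$$f=e^u(1-f),\qquad f^2=e^uf',\qquad f'=e^u(1-f)^2,\qquad\mathbb E[e^Ug(U)]=e^{m+v/2}\,\mathbb Eg(U+v). \tag{3}$$

Let $j=J(0,6)$. Since $f'(u)\ge\frac14e^{-u^2/4}$, we have $j\ge1/8$. At $m=-6$ and $v=6$, (3) gives $\mathbb Ef(U)=e^{-3}/2$ and $\mathbb E[f(U)^2]=e^{-3}j$. As $f'=f-f^2$,

$$\eta(-6,6)=\frac{6e^{-3}(1/2-j)^2}{j-e^{-3}/4}<0.374 .$$

At $v=24$, the exponent in Lemma 5(c) is $\frac{18}{13}p$, where $p=z/(1+z)\le\frac12$ and $z=\frac{12}{13}y$. Since $e^{18p/13}\le4^p\le1+2p$,

$$\frac1{\eta(-6,24)}\le\frac{13}{12}\Big(3\arcsin\frac{12}{13}-\frac85\Big)<2.09 .$$

## 6 Critical Bias Theorem: Proof

For $|B|\le1$ we must prove an inequality in two parameters that has no slack in the limit of large gain. Lemma 5(c) handles large inputs and moderate gains. The remaining range needs estimates that retain the exact constant 1, and we prepare these first.

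Let $Y$ have distribution function $f^2$. By (2) and integration by parts, $\mathbb Ee^{-sY}=e^{\Lambda(s)}$. We have $\Lambda(0)=0$, $\Lambda'(0)=-1$, $\Lambda'(1)=1$, and

$$\Lambda''(s)=\sum_{n\ge0}\big[(n+2-s)^{-2}+(n+1+s)^{-2}\big].$$

This is convex and symmetric about $1/2$. So it is at most $\pi^2/3-1<2.3$ on $[0,1]$, and the series also shows that it is below 3 on $[0,1.06]$. In particular,

$$\Lambda(s)\le-s+1.15s^2\qquad(0\le s\le1). \tag{4}$$

Let $h=\varphi/Q$ and $\delta(t)=h(t)-t$. Sampford [9] proved that $0<h'<1$ and $h''>0$ on the real line.

**Lemma 7.** *For $t\ge0$,*

$$\frac1{t+\sqrt2}\le\delta(t)<0.8,\qquad h(t)^2+h(-t)^2\le t^2+2+\frac2\pi,\qquad\eta_\infty(t)\le\varphi(t)\sqrt{t^2+4}.$$

**Proof:** Differentiation gives $h'=h\delta$ and $h''=h(2\delta^2+t\delta-1)$. Thus $\delta(2\delta+t)>1$, which is impossible if $\delta<1/(t+\sqrt2)$. Since $h'<1$, we have $\delta(t)\le\delta(0)=\sqrt{2/\pi}$.

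Next, $h^2=t^2+\delta(h+t)\le t^2+2h\delta<t^2+2$, and $h(-t)^2\le h(0)^2=2/\pi$.

Finally, $h(h-t)<1$ gives $h(t)<(t+\sqrt{t^2+4})/2$ for every real $t$, and $\eta_\infty(t)=\varphi(t)(h(t)+h(-t))$. ∎

In the next three lemmas, $t\ge0$, $M=1+t\sqrt v$ and $r=v/(v+2)$.

**Lemma 8 (Large Inputs).** *If $t\ge\frac34\sqrt v$, then $\eta(M,v)>\eta_\infty(t)$.*

**Proof:** Here $M\sqrt v\le t(v+\frac43)\le t\sqrt{(v+1)(v+2)}$. So for $0\le y\le1$,

$$\frac{M^2r(1+y)}{v+2+vy}\le\frac{M^2r}{v+1}\le t^2.$$

The first integrand in Lemma 5(c) is therefore strictly below the second on $(0,1)$. ∎

**Lemma 9 (Moderate Gains).** *If $v\le78$, then $\eta(M,v)>\eta_\infty(t)$.*

**Proof:** By the Cauchy–Schwarz inequality,

$$M^2\le\big(v(1+y)+4+2y\big)\Big(\frac{t^2}{1+y}+\frac1{4+2y}\Big),$$

and the first factor is at most $(v+2+vy)/r$. Put $\Delta(y)=y/(4+2y)$. Lemma 5(c) gives

$$\frac1{\eta_\infty(t)}-\frac1{\eta(M,v)}\ge\int_0^1e^{t^2y/(1+y)}D(y)\,dy,\qquad D(y)=\frac1{\sqrt{1-y^2}}-\frac{e^{\Delta(y)}}{\sqrt{1-r_0^2y^2}},$$

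where we have enlarged $r$ to $r_0=39/40$.

The sign of $D$ is that of

$$\tfrac12\log\frac{1-r_0^2y^2}{1-y^2}-\Delta(y).$$

The first term is a power series with nonnegative coefficients and $\Delta$ is concave, so this function is convex. It starts at 0 with negative slope and tends to $+\infty$. Thus $D$ changes sign once, from negative to positive, at some $y_0$. Since the exponential weight is nondecreasing, our integral is at least $e^{t^2y_0/(1+y_0)}\int_0^1D$.

It remains to show $\int_0^1D>0$. The measure $dy/\sqrt{1-r_0^2y^2}$ on $[0,1]$ has mass and mean

$$\frac{\arcsin r_0}{r_0}<1.382,\qquad\frac{1-\sqrt{1-r_0^2}}{r_0\arcsin r_0}<0.6 .$$

The function $e^\Delta$ is increasing and concave. By Jensen's inequality,

$$\int_0^1D\ge\frac\pi2-1.382\,e^{3/26}>1.570-1.552>0.\qquad∎$$

**Lemma 10 (High Gains).** *If $v\ge78$ and $t\le\frac34\sqrt v$, then $\eta(M,v)>\eta_\infty(t)$.*

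**Proof:** Let $U$ have mean $-M$ and variance $v$, independently of $Y$. Put $a=h(t)/\sqrt v$ and $a'=h(-t)/\sqrt v$. By Lemma 7, both lie in $(0,1)$. Bounding the concave function $\log Q$ by its tangents at $t$ and $-t$, and using (4), we obtain

$$\mathbb E[f(U)^2]=\mathbb E\,Q\Big(t+\frac{Y+1}{\sqrt v}\Big)\le Q(t)\,\mathbb Ee^{-a(Y+1)}\le Q(t)\,e^{-2a+1.15a^2},$$

$$\mathbb E[f(-U)^2]=\mathbb E\,Q\Big(-t+\frac{Y-1}{\sqrt v}\Big)\le\Phi(t)\,\mathbb Ee^{-a'(Y-1)}\le\Phi(t)\,e^{1.15a'^2}.$$

The identities $f=f^2+f'$ and $f(u)^2+2f'(u)+f(-u)^2=1$ give

$$\operatorname{Var}f(U)=\mathbb E[f(U)^2]\,\mathbb E[f(-U)^2]-J^2.$$

So the product of the two bounds is an upper bound on the variance.

The density $f'$ has mean 0 and variance $\pi^2/3$. Jensen's inequality gives $J(0,v)\ge(2\pi v)^{-1/2}e^{-\pi^2/6v}$. By Lemma 5(b), $J(M,v)\ge J(0,v)e^{-M^2/2(v+2)}$. Consequently

$$vJ^2\ge\varphi(t)^2\exp\Big(\frac{2t^2-2t\sqrt v-1}{v+2}-\frac{\pi^2}{3v}\Big)\ge\varphi(t)^2\exp\Big(\frac{2rt^2-2t\sqrt v-1-\pi^2/3}{v}\Big).$$

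Dividing by the variance bound,

$$v\log\frac{\eta(M,v)}{\eta_\infty(t)}\ge2\sqrt v\,\delta(t)+2rt^2-1-\frac{\pi^2}3-1.15\big(h(t)^2+h(-t)^2\big).$$

Now $2\sqrt v>17.6$ and $2r\ge1.95$. By Lemma 7 and the tangent to $1/(t+\sqrt2)$ at $t=\sqrt2$, we have $\delta(t)\ge0.53-t/8$. The right side is therefore at least

$$17.6(0.53-t/8)+0.8t^2-7.33\ \ge\ 0.8t^2-2.2t+1.99,$$

which is positive because its discriminant is negative. ∎

**Proof of Theorem 2:** Suppose $|B|\le1$, and put $t=|x|$ and $v=G^2$. Then $|Gx+B|\le1+t\sqrt v$. By Lemma 5(b) and Lemmas 8–10,

$$\eta_G(x)\ge\eta(1+t\sqrt v,v)>\eta_\infty(x).$$

If $|B|>1$, then $R(|B|)>1$, and Theorem 1 with $c=\infty$ supplies the required $x$ and $G$. ∎

## 7 Ensemble Magnitude Theorem: Proof

We must show that, for large biases, no task does better than the limits in Lemma 6. Put $b=|B|$. By Lemma 5(b), it suffices to bound

$$P=\frac{\eta_\infty(t)}{\eta(M,v)},\qquad M=b+t\sqrt v,\quad t\ge0 .$$

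We obtain the exact bound when $M$ is close to $v$, and show that elsewhere $P$ is exponentially smaller. Throughout, $U$ has mean $-M$, variance $v$ and density $\rho$, and we use

$$P\le\frac{\eta_\infty(t)\,\mathbb E[f(U)^2]}{vJ^2}. \tag{5}$$

**Lemma 11.** *If $v\ge500$ and $0.95v\le M\le1.05v$, then $P\le R(b)$.*

**Proof:** The function $\kappa'(s)=\Lambda'(s)+2/(1-s)$ increases from 1 to $\infty$ on $(0,1)$. So we may choose $s$ with $vs+\kappa'(s)=M$. Put

$$\zeta=1-s,\qquad\xi=\frac2{v\zeta},\qquad u_0=-M+vs=-\Lambda'(s)-\frac2\zeta .$$

Then $s+\xi=(M-\Lambda'(s))/v$ lies in $[0.948,1.052]$. If $s<0.9$, we would have $\xi<0.04$, a contradiction. Hence $s\ge0.9$, $\xi\le0.2$ and $1/v=\xi\zeta/2\le\xi/20$.

For some constant $A$,

$$\log\rho(u)=A-su-(u-u_0)^2/2v.$$

We estimate the three quantities in (5).

First, by (2), the probability density proportional to $e^{-su}f'(u)$ has mean $u_0+1/\zeta$ and variance $\Lambda''(s)+1/\zeta^2$. Jensen's inequality under this density gives

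$$\log J\ge A+\Lambda(s)-\log\zeta-\frac1{v\zeta^2}-\frac3{2v}.$$

Second, $-(u-u_0)^2/2v\le-\xi(u-u_0)+v\xi^2/2$. By (2) and the bound $\Lambda''\le3$,

$$\begin{aligned}\log\mathbb E[f(U)^2]&\le A+\xi u_0+\frac{v\xi^2}2+\Lambda(s+\xi)-\log(s+\xi)\\&\le A+\Lambda(s)+\frac32\xi^2-\frac2{v\zeta^2}-\log(s+\xi).\end{aligned}$$

Third, let $w=t-s\sqrt v=(-b-u_0)/\sqrt v$. Then $\varphi(t)=\sqrt v\,\rho(-b)=\sqrt v\,e^{A+bs-w^2/2}$. Also

$$t^2+4\le(s^2v+1)(1+w^2)+4\le(s^2v+5)e^{w^2}.$$

By Lemma 7, $\eta_\infty(t)\le v\,e^{A+bs}\sqrt{s^2+5/v}$.

On substituting in (5), the terms in $A$ and in $1/(v\zeta^2)$ cancel. What remains is

$$\log P-(bs-\kappa(s))\le\frac3v+\frac5{2s^2v}+\frac32\xi^2-\log\Big(1+\frac\xi s\Big)\le(0.31+0.3-0.9)\,\xi<0.\qquad∎$$

**Lemma 12.** *Outside the range of Lemma 11, $P\le Ce^{b-b/160}$ for an absolute constant $C$.*

**Proof:** There are three cases.

*Case 1: $v\le500$.* Lemma 2 and Jensen's inequality give $1/\eta\le\mathbb E[f'(U)^2]/(\mathbb Ef'(U))^2$. Since $\log f'$ is 1-Lipschitz, this is at most $\mathbb Ee^{2\sqrt v|W|}/(\mathbb Ee^{-\sqrt v|W|})^2$. So $P$ is bounded by an absolute constant.

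*Case 2: $M\le0.95v$.* By Lemma 5(a) and (b), $\eta_\infty(t)\le\eta(M-b,v)\le e^{0.95b}\eta(M,v)$.

*Case 3: $v\ge500$ and $M\ge1.05v$.* Put $L=M-v\ge v/20$ and $w=t-\sqrt v$, so that $L=b+w\sqrt v$. The variable $U+v$ has mean $-L<0$, so $\mathbb E[1-f(U+v)]\ge\frac12$. Using (3), and $f'(u)\le e^{u/20}$ for the second bound,

$$J\ge\tfrac14e^{-M+v/2},\qquad\mathbb E[f(U)^2]\le e^{-M+v/2}e^{-L/20+v/800}\le e^{-M+v/2}e^{-L/40}.$$

Moreover $\varphi(t)e^{M-v/2}=e^b\varphi(w)$. By (5) and Lemma 7,

$$P\le16\,e^{b-L/40}\varphi(w)\,\frac{|w|+\sqrt v+2}{v}\le Ce^{b-L/40-w^2/4}.$$

If $L\ge b/2$, we are done. Otherwise $v<10b$ and $|w|\sqrt v>b/2$, so $w^2>b/40$. ∎

**Proof of Theorem 3:** Theorem 1 gives $R^\star(B)\ge R(b)$ for every $B$. For $b\le1$, Theorem 2 gives $R^\star(B)\le1=R(b)$. For $b\ge1$, Lemmas 8–10 and 5(b) give

$$\eta_\infty(t)<\eta(1+t\sqrt v,v)\le e^{b-1}\eta(M,v).$$

Finally, since $R(b)\sim4e^{b-2}/b^2$, there is a $b_0$ beyond which $Ce^{b-b/160}\le R(b)$. For such $b$, Lemmas 11 and 12 give $P\le R(b)$ in every case. ∎

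## 8 Critical Review

### 8.1 The Role of Fixed Payoffs

Lemma 1 holds $\alpha$ and $\beta$ fixed as the network grows. Some such restriction is needed. If targets become exponentially rare, a gain increase can turn a useless network into an almost perfect one at any bias, including $-1$.

**Proposition.** *Fix $B$ and $G<G'<\infty$. There are $x_A<x_S$ and $a>0$ such that, with $\alpha=1$ and $\beta=e^{aN}$, we have $E_G^\star-\lambda\to0$ and $E_{G'}^\star-\lambda\to1$.*

**Proof:** As $x\to\infty$, $1-\mu_G(x)$ is asymptotic to a constant times $e^{-Gx}$. So for large $x_S$ we can choose

$$\mu_G(x_S)<\theta_1<\theta_2<\theta_3<\theta_4<\mu_{G'}(x_S).$$

Let $p=\Pr(f_G(x_A+W)\ge\theta_1/\theta_2)$ and $p'=\Pr(f_{G'}(x_A+W)\ge\theta_4-\theta_3)$.

At gain $G$, thresholds above $\theta_1$ have uniformly vanishing hit rate. All others have false alarm rate at least $p^{\lceil\theta_2N\rceil}$. At gain $G'$, the threshold $\theta_4$ has hit rate tending to 1. A false alarm there requires at least $\theta_3N$ activations of size $\theta_4-\theta_3$ or more, and so has probability at most $2^N(p')^{\theta_3N}$.

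Both $p$ and $p'$ equal $\exp(-(1+o(1))x_A^2/2)$ as $x_A\to-\infty$. Take $x_A$ sufficiently negative and $a=(\theta_2+\theta_3)x_A^2/4$. Then $e^ap^{\theta_2}>1>2e^a(p')^{\theta_3}$, and both limits follow. ∎

### 8.2 What Remains Open

We have not determined $R^\star(B)$ for $1<|B|<b_0$, and the $b_0$ supplied by our proof is large. We conjecture that $R^\star(B)=R(|B|)$ for every bias.

The Critical Bias Theorem compares a finite gain with infinite gain. It does not say that efficiency falls monotonically. Indeed, Taylor's theorem gives $1/\eta(m,v)=1+\frac v2\tanh^2(m/2)+O(v^2)$. So for any $B\ne0$, doubling a sufficiently small gain at $x=-B/2G$ raises the efficiency slightly. Between two finite gains, our only upper bound is Theorem 1.

Lemma 1 neglects differences that vanish as $N\to\infty$. Our theorems therefore say nothing about small networks, or about exponentially small error rates on a fixed task. For $|B|$ just above 1, our examples use rarely active units and very large networks. We also assume independent noise, as does [8]. Whether real neurons have an effective bias well beyond 1 is an empirical question.

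## 9 Summary and Conclusion

For large networks of logistic units in independent Gaussian noise, at fixed payoffs and priors, the bias governs how large the ensemble effect can be. Saturating the gain can improve efficiency exactly when $|B|>1$, and the greatest improvement is asymptotic to $4e^{|B|-2}/B^2$.

Within this model, the question raised in [8] has an affirmative answer: at bias $-6$, doubling the gain already produces an improvement of the size observed in human subjects. The search reported there was made at the largest bias, in magnitude, for which saturation never improves efficiency.
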